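\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb}
\usepackage[ruled,vlined]{algorithm2e}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\arsinh}{arsinh}
\newcommand{\hd}{\underline{d}}

\title{Sharp rates of convergence of the method of hypodifferential descent with exact hypodifferentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For a convex function on a Hilbert space with an exact hypodifferential map, Dolgopolik proposed a step size rule
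under which the method of hypodifferential descent converges linearly. We find the true worst-case rate of this method.
If a minimizer lies within distance $R$ of the initial point, then the dimension-free worst-case number of iterations
needed to reduce the error by a factor $e^{\Lambda} \ge 2$ is of order
$1 + (R \Lambda)^{2/3} + \Lambda / \ln(2 + \Lambda / R^2)$. We also obtain the sharp asymptotic constants. In
particular, for fixed $R$ the worst relative error after $k$ iterations is $((1 + o(1)) R^2 / (3k))^k$. No deterministic
method that observes only function values and least-norm elements of hypodifferentials improves the iteration count by
more than an absolute constant factor. In contrast, with exact line search the method can converge only linearly on
$\ell_2$ and can require a number of iterations proportional to $R \Lambda$.
\end{abstract}

\section{Introduction}

A hypodifferential describes a nonsmooth convex function $f$ near a point by a set of pairs $(a, v)$, each consisting
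of the offset and the slope of an affine function. The notion goes back to Demyanov, as does \textit{the method of
hypodifferential descent} (see \cite{DemyanovRubinov}). At a point $x_k$ this method finds the least-norm element
$(a_k, v_k)$ of the hypodifferential and moves in the direction $-v_k$.

The rate of convergence of the method depends on the quality of the hypodifferential and on the step size. For
consistent hypodifferentials that approximate $f$ with a quadratic error, Dolgopolik proved the rate $\mathcal{O}(1/k)$
for Armijo's rule \cite{Dolgopolik2020} and for constant steps \cite{Dolgopolik2023}. Abbasov \cite{Abbasov} recently
studied constant steps for strongly convex max-functions and showed that the local rate $\mathcal{O}(1/k)$ is tight
there.

More is known for \textit{exact} hypodifferentials, which reproduce $f$ without error. They are available in closed form
for polyhedral functions, norms of affine maps and the maximal eigenvalue, and they exist on every bounded open set on
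which $f$ is Lipschitz continuous \cite[Section~3]{Dolgopolik2023}. By \cite[Theorem~4.2]{Dolgopolik2023}, in the exact
case the step size $1/|a_k|$ gives
\begin{equation} \label{eq:Known}
  f(x_k) - f_* \le \Big( \frac{R}{1 + R} \Big)^k (f(x_0) - f_*),
\end{equation}
provided the initial sublevel set lies in the ball of radius $R$ around a minimizer. The same estimate holds for exact
line search \cite[Remark~4.2]{Dolgopolik2023}. Thus, either rule reduces the error by the factor $e^{\Lambda}$ in
$\lceil (1 + R) \Lambda \rceil$ iterations. For polyhedral functions the first rule also yields finite termination
\cite{Dolgopolik2020}. We are not aware of any better estimate, or of any lower estimate, in the exact case.

Our purpose is to determine how far \eqref{eq:Known} can be improved. Let $W(k, R)$ be the worst relative error after
$k$ iterations with the step size $1/|a_k|$, over all Hilbert spaces and all convex functions having an exact
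hypodifferential map and a minimizer within distance $R$ of $x_0$. The first main result is the formula
\[
  \ln W(k, R) = (1 + o(1)) \, k \ln \chi\Big( \frac{R^2}{k} \Big), \qquad
  \chi(t) = \frac{\sqrt{9 + 8t} - 3}{\sqrt{9 + 8t} + 1},
\]
which holds uniformly as $k / (1 + R^{2/3}) \to \infty$. For fixed $R$ we prove that $W(k, R)^{1/k} \sim R^2 / (3k)$,
so the convergence is superlinear without any growth condition on $f$. For $1 \ll \Lambda \ll R^2$ the worst-case
number of iterations is asymptotic to $(R^2 \Lambda^2 / 2)^{1/3}$.

The second main result says that the method cannot be substantially accelerated in high dimension. Suppose that a
deterministic method computes function values and least-norm elements at $k$ arbitrary points, possibly using memory and
momentum. Whatever accuracy it guarantees is also guaranteed by $2^{1/3} k + \mathcal{O}(1 + R^{2/3})$ iterations of
hypodifferential descent. Finally, we show that the two step size rules covered by \eqref{eq:Known} behave very
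differently. With exact line search, neither the linear rate nor the linear dependence of the iteration count on $R$ can
be improved on $\ell_2$. All these results count iterations and do not include the cost of the least-norm subproblem.

Several ingredients of the proofs have well-known sources. An iteration of the method turns out to be a proximal step
with an implicitly chosen parameter. The decrease of the distance to a minimizer and of the norms of subgradients along
proximal sequences is classical \cite{Rockafellar,Guler}, as is superlinear convergence for growing proximal steps
when $(\partial f)^{-1}$ is Lipschitz continuous at zero \cite{Rockafellar}. What is specific to hypodifferential descent
is that a short step forces a large drop of the subgradient. Following the error and the slope together is reminiscent
of Radzik's analysis of Newton's method for fractional problems \cite{Radzik}. A different scheme built on successive
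least-norm problems is the LP-Newton method \cite{Fujishige}. The exponent $2/3$ is familiar from minimization with a
ball oracle \cite{Carmon}, where it is attained with the help of momentum. Our examples use convex interpolation (see,
e.g. \cite{Taylor}) and the resisting oracle technique of Nemirovsky and Yudin \cite{NemirovskyYudin}.

Section~\ref{sect:Prelim} describes one iteration of the method in terms of subgradients. Upper estimates are proved in
Section~\ref{sect:Upper}, and matching examples are constructed in Section~\ref{sect:Lower}.
Subsection~\ref{subsect:AllMethods} deals with arbitrary least-norm methods, and Subsection~\ref{subsect:LineSearch} with
exact line search.

\section{Preliminaries}
\label{sect:Prelim}

Let $X$ be a real Hilbert space and $f \colon X \to \mathbb{R}$ be a continuous convex function. A
\textit{hypodifferential} of $f$ at $x$ is a closed bounded convex set $\hd f(x) \subset \mathbb{R} \times X$ such that
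$\max\{ a \mid (a, v) \in \hd f(x) \} = 0$ and, for every $h \in X$,
\[
  f(x + \alpha h) = f(x) + \max_{(a, v) \in \hd f(x)} (a + \alpha \langle v, h \rangle) + o(\alpha)
  \quad \text{as } \alpha \to +0.
\]
A hypodifferential map $\hd f(\cdot)$ is \textit{exact} on a set $Q \subseteq X$, if
\[
  f(y) = f(x) + \max_{(a, v) \in \hd f(x)} (a + \langle v, y - x \rangle) \quad \forall x, y \in Q.
\]
Every function in our examples is the supremum of a family $\mathcal{L}$ of continuous affine functions with uniformly
bounded coefficients. Such a function is Lipschitz continuous, and we always equip it with the map
\begin{equation} \label{eq:Global}
  \hd f(x) = \cl \co \big\{ (\ell(x) - f(x), \nabla \ell) \bigm| \ell \in \mathcal{L} \big\},
\end{equation}
which is exact on $X$.

Put $S(x_0) = \{ x \in X \mid f(x) \le f(x_0) \}$. For a given $R > 0$ we use the following assumption. It does not
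require $S(x_0)$ to be bounded.

\medskip
\noindent\textbf{Assumption (A).} The function $f$ attains its minimal value $f_* < f(x_0)$ at a point $x_*$ with
$\| x_0 - x_* \| \le R$, and $\hd f(\cdot)$ is exact on $\{ x \mid \dist(x, S(x_0)) \le \varepsilon_0 \}$ for some
$\varepsilon_0 > 0$.
\medskip

The method under study is given in Algorithm~\ref{alg:MHD}. In the statement of \cite[Theorem~4.2]{Dolgopolik2023} its
step size is printed as $1/a_k$, while the proof uses the positive value $1/|a_k|$, as we do. If the method stops, we
extend $\{ x_k \}$ by repeating its last term. Throughout, $\Delta_k = f(x_k) - f_*$.

\begin{algorithm}[ht]
\caption{Hypodifferential descent with the step size $1/|a_k|$.}
\label{alg:MHD}

\textbf{Initialisation.} Take $x_0 \in X$ and $k = 0$.

\textbf{Step 1.} Let $(a_k, v_k)$ minimize $a^2 + \| v \|^2$ over $\hd f(x_k)$. If $(a_k, v_k) = 0$, stop.

\textbf{Step 2.} Set $x_{k + 1} = x_k - v_k / |a_k|$, increase $k$ by one and return to \textbf{Step 1}.
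\end{algorithm}

The least-norm element is zero at a minimizer. At any other point it is described by the next lemma, the first part of
whose proof follows that of \cite[Theorem~4.2]{Dolgopolik2023}.

\begin{lemma} \label{lem:Step}
Let (A) hold, $x \in S(x_0)$ and $f(x) > f_*$. Then there is exactly one pair $\lambda > 0$, $h \in X$ such that
\begin{equation} \label{eq:Step}
  - \lambda h \in \partial f(x + h), \qquad f(x) - f(x + h) = \lambda (1 + \| h \|^2).
\end{equation}
The least-norm element of $\hd f(x)$ equals $(- \lambda, - \lambda h)$. In particular, Algorithm~\ref{alg:MHD} moves from
$x$ to $x + h$.
\end{lemma}

\begin{proof}
\textbf{Part 1.} Let $\varphi(y) = f(x) + \max_{(a, v) \in \hd f(x)} (a + \langle v, y - x \rangle)$. This convex function
coincides with $f$ on the $\varepsilon_0$-neighbourhood of $S(x_0)$. If $\varphi(y) \le f(x_0)$, then $y \in S(x_0)$.
Otherwise the segment $[x, y]$, on which $\varphi \le f(x_0)$, would contain a point of that neighbourhood lying outside
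$S(x_0)$.

The least-norm element $(a', v')$ satisfies
\begin{equation} \label{eq:Projection}
  a' a + \langle v', v \rangle \ge (a')^2 + \| v' \|^2 \quad \forall (a, v) \in \hd f(x).
\end{equation}
It is nonzero, because $\varphi(x_*) = f_* < f(x)$. If $a' = 0$, then \eqref{eq:Projection} gives
$\varphi(x - t v') \le f(x) - t \| v' \|^2$ for all $t > 0$, and by the previous paragraph $f$ is unbounded below. Hence
$a' < 0$.

Put $\lambda = - a'$ and $h = v' / a'$. Division of \eqref{eq:Projection} by $a'$ shows that the maximum defining
$\varphi(x + h)$ is attained at $(a', v')$. Therefore $\varphi(x + h) = f(x) - \lambda (1 + \| h \|^2)$ and
$v' \in \partial \varphi(x + h)$. It follows that $x + h \in S(x_0)$, so $\varphi = f$ near $x + h$, and \eqref{eq:Step}
holds.

\textbf{Part 2.} Let $(\lambda, h)$ be any pair satisfying \eqref{eq:Step} with $\lambda > 0$. For every $z \in X$ the
subgradient and Cauchy--Schwarz inequalities give
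\[
  f(x) - f(x + z) \le \lambda (1 + \langle h, z \rangle) \le \lambda \sqrt{1 + \| h \|^2} \sqrt{1 + \| z \|^2}.
\]
Both are equalities for $z = h$, and the second one is strict for $z \ne h$. Thus, $h$ is the unique maximizer of
$(f(x) - f(x + z)) / \sqrt{1 + \| z \|^2}$, and $\lambda$ is then determined by \eqref{eq:Step}.
\end{proof}

If $\hd f(\cdot)$ is exact on $X$ and $f$ attains its minimum, the lemma applies at every non-optimal $x$, since one can
take $x_0 = x$.

Our estimates involve the function $\chi$ from the Introduction and the functions
\[
  \psi(q) = \frac{q}{1 - q} + \frac{2q}{(1 - q)^2}, \qquad \omega(t) = \ln \frac{1}{\chi(t)}, \qquad
  \kappa(r) = \frac{\sqrt{1 + r^2} - 1}{\sqrt{1 + r^2} + 1},
\]
where $q \in (0, 1)$ and $t, r > 0$.

\begin{lemma} \label{lem:Elementary}
The functions $\kappa$ and $\chi$ are increasing and have the following properties:
\begin{enumerate}
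\item{$\ln(1/\kappa(r)) = 2 \arsinh(1/r)$, and the maximum of $t (r - t) / (1 + t r)$ over $t \ge 0$ equals $\kappa(r)$
and is attained at $t = \sqrt{\kappa(r)} < r$;}

\item{$\chi$ is the inverse of $\psi$, $\chi(t) \le \kappa(\sqrt{2t})$ and $1 / (1 - \chi(t)) \le 1 + \sqrt{t}$;}

\item{$\chi(t) \sim t/3$ as $t \to 0$, $\omega(t) \sim \sqrt{2/t}$ as $t \to \infty$, and
$\omega(t)/c \le \omega(ct) \le \omega(t)$ for $c \ge 1$.}
\end{enumerate}
\end{lemma}

\begin{proof}
Monotonicity and the formula for $\ln(1/\kappa)$ are immediate. The number $\kappa = \kappa(r)$ is the root in $(0, 1)$ of
$4 \kappa / (1 - \kappa)^2 = r^2$. Hence $\kappa (1 + t r) - t (r - t) = (t - \sqrt{\kappa})^2$, which proves the first
statement.

One has $\chi(t) = \delta / (1 + \delta)$, where $\delta = \delta(t)$ is the positive root of $3 \delta + 2 \delta^2 = t$.
This yields $\psi(\chi(t)) = t$, the bound $1 / (1 - \chi) = 1 + \delta \le 1 + \sqrt{t}$, and both asymptotic formulas.
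The inequality $4 \chi / (1 - \chi)^2 \le 2 \psi(\chi) = 2t$ means that $\chi(t) \le \kappa(\sqrt{2t})$. The last claim
follows from $\omega = \ln(1 + 1/\delta)$, the inequality $\delta(ct) \le c \delta(t)$ and the concavity of
the logarithm.
\end{proof}

\section{Upper estimates of the rate of convergence}
\label{sect:Upper}

In this section (A) holds and $\{ x_k \}$ is generated by Algorithm~\ref{alg:MHD}. For every $k$ with $\Delta_k > 0$ put
\[
  h_k = x_{k + 1} - x_k, \quad \delta_k = \| h_k \|^2, \quad \lambda_k = |a_k|, \quad
  \sigma_k = \| v_k \| = \lambda_k \| h_k \|, \quad b_k = \Delta_k - \Delta_{k + 1}.
\]
By Lemma~\ref{lem:Step}, $b_k = \lambda_k (1 + \delta_k) > 0$, and so $\delta_k > 0$. We follow the two numbers
\[
  p_k = \frac{\delta_k}{1 + \delta_k}, \qquad q_k = \frac{\Delta_{k + 1}}{\Delta_k}.
\]
The first controls the decrease of the slope $\sigma_k$, and the second measures the decrease of the error. An iteration
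in which both are large must bring the current point much closer to $x_*$.

\begin{lemma} \label{lem:Two}
For every $k$ with $\Delta_k > 0$ one has
\begin{gather}
  \| x_k - x_* \|^2 - \| x_{k + 1} - x_* \|^2 \ge \delta_k + \frac{2 \Delta_{k + 1}}{\lambda_k} = C(p_k, q_k),
  \label{eq:Distance}
  \\
  \sigma_k \le p_k \sigma_{k - 1} \quad (\text{if } k \ge 1), \label{eq:Slope}
\end{gather}
where $C(p, q) = \dfrac{p}{1 - p} + \dfrac{2q}{(1 - p)(1 - q)}$.
\end{lemma}

\begin{proof}
The left-hand side of \eqref{eq:Distance} equals $\delta_k + 2 \langle h_k, x_* - x_{k + 1} \rangle$. Since
$- \lambda_k h_k \in \partial f(x_{k + 1})$, one has $\Delta_{k + 1} \le \lambda_k \langle h_k, x_* - x_{k + 1} \rangle$,
which gives the inequality. The equality follows from $\lambda_k = (1 - p_k)(1 - q_k) \Delta_k$.

Since $v_{k - 1} \in \partial f(x_k)$, one has $\lambda_k (1 + \delta_k) = b_k \le \sigma_{k - 1} \| h_k \|$.
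Multiplication by $\| h_k \| / (1 + \delta_k)$ gives \eqref{eq:Slope}.
\end{proof}

\begin{theorem} \label{thm:Upper}
Let (A) hold and $k_0 = 2 \lceil (R/2)^{2/3} \rceil + 1$. Then Algorithm~\ref{alg:MHD} satisfies the following estimates:
\begin{enumerate}
\item{$\sum_{k \colon \Delta_k > 0} \Delta_{k + 1} / \Delta_k \le R^2 / 2$;}

\item{$\Delta_{2n + 1} \le \dfrac{R^2}{4 n^3} \Delta_0$ for every integer $n \ge 1$;}

\item{$\Delta_{k_0 + m} \le \chi(R^2/m)^m \Delta_0$ for every integer $m \ge 1$.}
\end{enumerate}
\end{theorem}

\begin{proof}
Summation of \eqref{eq:Distance} gives the first estimate, because $C(p, q) \ge 2q$. To prove the other two, fix integers
$n \ge 1$, $m \ge 0$ and put $K = 2n + m + 1$. One can assume that $\Delta_K > 0$. We treat the initial, the final and the
middle iterations separately. In the first two parts we use Jensen's inequality in the form
$\sum_{i = 1}^n z_i^{-2} \ge n^3 (\sum_{i = 1}^n z_i)^{-2}$ for $z_i > 0$.

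\textbf{Part 1.} Note that $\sigma_k^2 = b_k^2 p_k (1 - p_k)$. By \eqref{eq:Slope}, for $1 \le k < K$ one has
\[
  \frac{1}{\sigma_k^2} - \frac{1}{\sigma_{k - 1}^2} \ge \frac{1 - p_k^2}{\sigma_k^2}
  = \frac{1 + p_k}{p_k b_k^2} \ge \frac{2}{b_k^2}.
\]
Summing over $k = 1, \ldots, n$ and using $\sum b_k \le \Delta_0$, one obtains
\begin{equation} \label{eq:Start}
  \sigma_n^2 \le \frac{\Delta_0^2}{2 n^3}.
\end{equation}

\textbf{Part 2.} Inequality \eqref{eq:Slope} also gives
\[
  \sigma_{k - 1}^2 - \sigma_k^2 \ge \sigma_k^2 \Big( \Big( 1 + \frac{1}{\delta_k} \Big)^2 - 1 \Big)
  \ge \frac{2 \sigma_k^2}{\delta_k} = 2 \lambda_k^2.
\]
From \eqref{eq:Distance} it follows that $\sum_{k < K} 1/\lambda_k \le R^2 / (2 \Delta_K)$. Summing over the $n$ indices
$k = n + m + 1, \ldots, K - 1$, one therefore gets $\sigma_{n + m}^2 \ge 8 n^3 \Delta_K^2 / R^4$. Together with
\eqref{eq:Slope} and \eqref{eq:Start} this yields
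\begin{equation} \label{eq:Product}
  \Delta_K \le \frac{R^2}{4 n^3} \Delta_0 \prod_{k = n + 1}^{n + m} p_k.
\end{equation}
For $m = 0$ this is the second estimate.

\textbf{Part 3.} Let $m \ge 1$ and $n = \lceil (R/2)^{2/3} \rceil$, so that $K = k_0 + m$ and $R^2 \le 4 n^3$. Denote by
$\overline{p}$ and $\overline{q}$ the geometric means of $p_k$ and of $q_k$ over $n < k \le n + m$. Inequality
\eqref{eq:Product} gives $\Delta_K \le \overline{p}^m \Delta_0$, and the monotonicity of $\{ \Delta_k \}$ gives
$\Delta_K \le \overline{q}^m \Delta_0$. The expansion
\[
  C(p, q) = \sum_{i \ge 1} p^i + 2 \sum_{i \ge 0} \sum_{j \ge 1} p^i q^j
\]
has nonnegative coefficients. Using \eqref{eq:Distance} and applying the inequality of arithmetic and geometric means to
each monomial, one obtains
\[
  \frac{R^2}{m} \ge \frac{1}{m} \sum_{k = n + 1}^{n + m} C(p_k, q_k) \ge C(\overline{p}, \overline{q})
  \ge \psi\big( \min\{ \overline{p}, \overline{q} \} \big).
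\]
Hence $\min\{ \overline{p}, \overline{q} \} \le \chi(R^2/m)$, and the third estimate follows.
\end{proof}

\begin{remark}
One has $\| (a_k, v_k) \| = \lambda_k \sqrt{1 + \delta_k} \le b_k \le \Delta_k$. Thus, the last two estimates also hold for
$\dist(0, \hd f(x_k))$ in place of $\Delta_k$.
\end{remark}

In a space of fixed finite dimension the convergence is eventually faster. A map $\gamma$ from an interval to
$\mathbb{R}^d$, not necessarily continuous, is \textit{self-contracted}, if
$\| \gamma(t_2) - \gamma(t_3) \| \le \| \gamma(t_1) - \gamma(t_3) \|$ whenever $t_1 \le t_2 \le t_3$. Daniilidis, David,
Durand-Cartagena and Lemenant \cite{Daniilidis} proved that the length of such a map is at most $C_d$ times the diameter
of its image, where $C_d$ depends only on $d$.

\begin{proposition} \label{prp:FiniteDim}
Let (A) hold and $X = \mathbb{R}^d$. Then
\[
  \Delta_{k + 1} \le \frac{R}{2} \Big( \frac{2 C_d R}{k} \Big)^{2k} \Delta_0 \quad \forall k \ge 1.
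\]
\end{proposition}

\begin{proof}
Assume that $\Delta_{k + 1} > 0$. For $i < j \le k + 1$ the subgradient inequality gives
$\lambda_i \langle h_i, x_j - x_{i + 1} \rangle \ge \Delta_{i + 1} - \Delta_j \ge 0$, whence
$\| x_{i + 1} - x_j \| \le \| x_i - x_j \|$. So $t \mapsto x_{\lfloor t \rfloor}$ is self-contracted on $[0, k + 1]$. By
\eqref{eq:Distance} all iterates lie within distance $R$ of $x_*$, and therefore
$\sum_{i \le k} \| h_i \| \le 2 C_d R$. Next, $\Delta_{k + 1} \le R \sigma_k$ and $\sigma_0 \le b_0 / 2 \le \Delta_0 / 2$,
while \eqref{eq:Slope} gives $\sigma_k \le \sigma_0 \prod_{i = 1}^k \| h_i \|^2$. The inequality of arithmetic and
geometric means completes the proof.
\end{proof}

\section{Sharpness of the estimates}
\label{sect:Lower}

\subsection{Functions with a prescribed trajectory}

We first choose the iterates and the function values, and then build a function that produces them. Let
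$\nu(x) = \| x \|$, if $X$ is infinite dimensional, and let $\nu$ be the maximum norm with respect to an orthonormal basis
otherwise. Terms containing $\nu$ serve only to make sublevel sets bounded.

\begin{lemma} \label{lem:Interpolation}
Let $K$ be a positive integer or $+\infty$. For the integers $-1 \le k \le K$ let $\{ x_k \} \subset X$ be a bounded
sequence and $\{ \Delta_k \}$ be a strictly decreasing positive sequence with $\Delta_0 = 1$. Put $h_k = x_{k + 1} - x_k$
and $\lambda_k = (\Delta_k - \Delta_{k + 1}) / (1 + \| h_k \|^2)$. Suppose that for some $x_* \in X$ and all
$-1 \le k < K$ one has
\begin{align}
  \Delta_{k + 1} - \Delta_j &\le \lambda_k \langle h_k, x_j - x_{k + 1} \rangle \quad (k + 2 \le j \le K),
  \label{eq:Forward}
  \\
  \Delta_{k + 1} &\le \lambda_k \langle h_k, x_* - x_{k + 1} \rangle. \label{eq:Minimizer}
\end{align}
Then there is a Lipschitz continuous convex function $f$ with bounded sublevel sets and a hypodifferential map exact on
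$X$, such that $f_* = f(x_*) = 0$ and Algorithm~\ref{alg:MHD} started at $x_0$ generates the points $x_k$ with
$f(x_k) = \Delta_k$ for $0 \le k \le K$. If $K$ and $\dim X$ are finite, then $f$ is polyhedral.
\end{lemma}

\begin{proof}
Let $M$ exceed the norms of $x_*$ and of all $x_k$. Define
\[
  \ell_k(x) = \Delta_{k + 1} - \lambda_k \langle h_k, x - x_{k + 1} \rangle, \qquad
  f(x) = \max\Big\{ 0, \: \nu(x) - M, \: \sup_{-1 \le k < K} \ell_k(x) \Big\}.
\]
The coefficients of $\ell_k$ are uniformly bounded, so \eqref{eq:Global} applies. By \eqref{eq:Minimizer}, $f(x_*) = 0$.

Inequality \eqref{eq:Forward} says that $\ell_k(x_j) \le \Delta_j$ for $j \ge k + 2$. For $j = k + 2$ it also shows that
the numbers $\lambda_k \| h_k \|$ do not increase, as in the proof of \eqref{eq:Slope}. Hence for $j \le k$ one has
\[
  \ell_k(x_j) = \Delta_{k + 1} + \sum_{i = j}^k \lambda_k \langle h_k, h_i \rangle
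  \le \Delta_{k + 1} + \sum_{i = j}^k \lambda_i \| h_i \|^2 \le \Delta_j.
\]
Consequently, $f(x_{k + 1}) = \ell_k(x_{k + 1}) = \Delta_{k + 1}$ and $- \lambda_k h_k \in \partial f(x_{k + 1})$ for
$-1 \le k < K$. For $k \ge 0$ the pair $(\lambda_k, h_k)$ thus satisfies \eqref{eq:Step} at $x_k$, and
Lemma~\ref{lem:Step} completes the proof.
\end{proof}

By Theorem~\ref{thm:Upper}, the ratios $\Delta_{k + 1} / \Delta_k$ are summable for each individual function. Our first
example shows that nothing more can be said about their decay.

\begin{example}[Any summable sequence of ratios] \label{ex:Summable}
Let $\{ s_k \}_{k \ge 0}$ be a summable positive sequence and $s_{-2} = s_{-1} = 1$. Let $\{ e_k \}_{k \ge -2}$ be an
orthonormal basis of $\ell_2$. Put $x_0 = 0$, $\Delta_0 = 1$ and
\[
  h_k = \sqrt{s_{k - 1}} \, e_{k - 1} + \sqrt{s_k} \, e_k, \qquad
  \frac{\Delta_{k + 1}}{\Delta_k} = \frac{s_k}{1 + \| h_k \|^2 + s_k} \qquad (k \ge -1).
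\]
The points $x_k$ converge to some $x_*$, and $\Delta_{k + 1} = \lambda_k s_k$. All inner products in \eqref{eq:Forward} and
\eqref{eq:Minimizer} equal $\langle h_k, h_{k + 1} \rangle = s_k$. Hence Lemma~\ref{lem:Interpolation} with $K = +\infty$
gives a single function for which $\Delta_{k + 1} / \Delta_k \sim s_k$.
\end{example}

In the remaining constructions of this section $\| h_k \|^2 = \delta$ is constant and $\Delta_k = q^k$. With
$s = (1 + \delta) q / (1 - q)$, conditions \eqref{eq:Forward} and \eqref{eq:Minimizer} then follow from
\begin{equation} \label{eq:Stationary}
  \sum_{i = 1}^j \langle h_k, h_{k + i} \rangle \ge s (1 - q^j) \quad (j \ge 1), \qquad
  \langle h_k, x_* - x_{k + 1} \rangle \ge s.
\end{equation}

\begin{example}[Functions of one variable] \label{ex:OneDim}
Let $X = \mathbb{R}$, $K < \infty$, $h > 0$ and $x_k = k h$. Take $\delta = h^2$ and $q = \delta / (1 + \delta)$, so that
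$s = \delta (1 + \delta)$. Since $s (1 - q^j) \le j s (1 - q) = j \delta$, conditions \eqref{eq:Stationary} hold with
$x_* = h (K + 1 + \delta)$.

For $h = \sqrt{2K}$ one gets $\Delta_K > 1/2$ and $|x_* - x_0| \le 6 K^{3/2}$. Thus, halving the error can take of order
$R^{2/3}$ iterations even on the real line, which matches the second estimate of Theorem~\ref{thm:Upper}.

For $K \ge R$ and $h = R / (K + 2)$ one gets $|x_* - x_0| \le R$ and $\Delta_K = (1 + (K + 2)^2 / R^2)^{-K}$. Together with
Proposition~\ref{prp:FiniteDim} this shows that, for fixed $d$ and $R$, the worst relative error in $\mathbb{R}^d$ after
$K$ iterations is $K^{-(2 + o(1)) K}$.
\end{example}

\subsection{The dimension-free worst case}

To match the third estimate of Theorem~\ref{thm:Upper}, both inequalities of Lemma~\ref{lem:Two} must be almost tight.
For \eqref{eq:Slope}, consecutive steps must be almost parallel. For \eqref{eq:Distance}, the squared displacement must
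grow only linearly with the number of steps. We reconcile these requirements by using steps that are strongly correlated
over short time intervals and negatively correlated over longer ones.

\begin{theorem} \label{thm:Lower}
Let $R > 0$, $\eta \in (0, 1]$, and let $K \ge 192 \eta^{-3} (1 + R^{2/3})$ be an integer. Then there exist $d \le 2K$, a
polyhedral convex function on $\mathbb{R}^d$ with bounded sublevel sets and a point $x_0$ such that (A) holds and
Algorithm~\ref{alg:MHD} satisfies
\[
  \Delta_k = \chi\Big( \frac{R^2}{(1 + 2 \eta) K} \Big)^k \Delta_0, \quad k = 0, \ldots, K.
\]
\end{theorem}

\begin{proof}
The construction and its verification take four steps.

\textbf{1. Parameters.} Put
\[
  q = \chi\Big( \frac{R^2}{(1 + 2 \eta) K} \Big), \quad \delta = \frac{(1 + \eta) q}{1 - q}, \quad
  s = \frac{(1 + \delta) q}{1 - q} = \frac{q (1 + \eta q)}{(1 - q)^2}, \quad
  w = \Big\lceil \frac{3}{\eta (1 - q)} \Big\rceil,
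\]
and $T = \delta + 2s$. Then $w \le 4 / (\eta (1 - q))$ and
\begin{equation} \label{eq:FirstCorrelation}
  s (1 - q) = \delta \Big( 1 - \frac{\eta (1 - q)}{1 + \eta} \Big) \le \delta \Big( 1 - \frac{3}{2w} \Big).
\end{equation}
The definitions and the inequality $s (1 - q) \le \delta$ also give
\begin{equation} \label{eq:Parameters}
  T \le (1 + \eta) \psi(q), \qquad T \le \frac{3 \delta}{1 - q} \le w \delta, \qquad \delta \le (1 - q) \psi(q).
\end{equation}
By assumption $K \ge 192 \eta^{-3}$ and $K^{3/2} \ge 192 \eta^{-3} R$. Hence by Lemma~\ref{lem:Elementary}
\begin{equation} \label{eq:Horizon}
  \frac{1}{1 - q} \le 1 + \frac{R}{\sqrt{K}} \le \frac{\eta^3 K}{96}.
\end{equation}

\textbf{2. The trajectory.} On the arc $\alpha \ge \beta \ge 0$, $w (\alpha^2 + \beta^2) = \delta$, the quantity
$w^2 (\alpha - \beta)^2$ takes all values in $[0, w \delta]$. By \eqref{eq:Parameters} one can choose a point of this arc
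with $w^2 (\alpha - \beta)^2 = T$. Take orthonormal vectors $e_i$, $i \ge -1$, and define
\[
  h_k = \alpha \sum_{i = 0}^{w - 1} e_{k + i} - \beta \sum_{i = w}^{2w - 1} e_{k + i}, \qquad
  x_0 = 0, \qquad x_{k + 1} = x_k + h_k \quad (k \ge -1).
\]
Put $x_* = x_{K + 2w}$. The points $x_{-1}, \ldots, x_{K + 2w}$ lie in a space of dimension $K + 4w$, and
$K + 4w \le 2K$ by \eqref{eq:Horizon}. The inner products $c_j = \langle h_k, h_{k + j} \rangle$ do not depend on $k$:
\[
  c_j = \begin{cases}
    (w - j)(\alpha^2 + \beta^2) - j \alpha \beta, & 0 \le j \le w, \\
    - (2w - j) \alpha \beta, & w \le j \le 2w, \\
    0, & j \ge 2w.
  \end{cases}
\]
In particular, $c_0 = \delta$. The number $c_0 + 2 \sum_{j \ge 1} c_j$ is the square of the sum of the coordinates of
$h_k$, which equals $T$. Hence the partial sums $P_j = c_1 + \ldots + c_j$ satisfy $P_j = s$ for $j \ge 2w$.

\textbf{3. Interpolation conditions.} For $k < K$ one has
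$\langle h_k, x_* - x_{k + 1} \rangle = P_{K + 2w - k - 1} = s$, which is the second condition in \eqref{eq:Stationary}.
To check the first one, put $z_j = c_j - s (1 - q) q^{j - 1}$ for $j \ge 1$. Since
\[
  c_1 = \delta - (\alpha^2 + \beta^2 + \alpha \beta) \ge \delta \Big( 1 - \frac{3}{2w} \Big),
\]
inequality \eqref{eq:FirstCorrelation} gives $z_1 \ge 0$. The sequence $z_j$ is concave for $1 \le j \le w$ and negative
for $j \ge w$. Therefore, once it becomes negative, it stays negative. Its total sum is $s - s = 0$, so all its partial
sums are nonnegative. This means that $P_j \ge s (1 - q^j)$.

Lemma~\ref{lem:Interpolation} now provides a polyhedral function with minimizer $x_*$ for which $\Delta_k = q^k$,
$0 \le k \le K$.

\textbf{4. Distance to the minimizer.} Put $P_0 = 0$. Using $P_j \le j \delta$ for $j < 2w$, $P_j = s$ for $j \ge 2w$, and
$T \le w \delta$, one gets
\[
  \| x_* - x_0 \|^2 = \sum_{j = 0}^{K + 2w - 1} (\delta + 2 P_j) \le (K + 2w) T + 4 w^2 \delta \le K T + 6 w^2 \delta.
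\]
By \eqref{eq:Parameters} and \eqref{eq:Horizon}, the right-hand side does not exceed
\[
  \Big( (1 + \eta) K + \frac{96}{\eta^2 (1 - q)} \Big) \psi(q) \le (1 + 2 \eta) K \psi(q) = R^2.
\]
Thus, (A) holds.
\end{proof}

\begin{remark}
By \eqref{eq:Distance}, all iterates lie within distance $R$ of $x_*$. Replacing $f$ with
$\max\{ f, M (\| \cdot - x_* \| - R) \}$, $M > 0$, does not change them by Lemma~\ref{lem:Step}, and confines $S(x_0)$ to
the ball of radius $R + 1/M$ around $x_*$. So the asymptotic rates below remain the same when $R$ is the radius of the
sublevel set, as in \eqref{eq:Known}.
\end{remark}

Recall that $W(k, R)$ is the supremum of $\Delta_k / \Delta_0$ for Algorithm~\ref{alg:MHD} over all Hilbert spaces and all
problems satisfying (A). It does not increase with $k$. Let $N(\Lambda, R)$ be the least $k$ such that
$W(k, R) \le e^{-\Lambda}$.

\begin{corollary} \label{crl:Sharp}
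The worst-case behaviour of Algorithm~\ref{alg:MHD} is as follows:
\begin{enumerate}
\item{$\ln W(k, R) \sim k \ln \chi(R^2/k)$, uniformly in $R$, as $k / (1 + R^{2/3}) \to \infty$;}

\item{for fixed $R$ one has $W(k, R)^{1/k} \sim R^2 / (3k)$ as $k \to \infty$, and
$N(\Lambda, R) \sim \Lambda / \ln \Lambda$ as $\Lambda \to \infty$;}

\item{$N(\Lambda, R) \sim (R^2 \Lambda^2 / 2)^{1/3}$ as $\Lambda \to \infty$ and $\Lambda / R^2 \to 0$.}
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\eta \in (0, 1]$, $k \ge 192 \eta^{-3} (1 + R^{2/3})$ and $m = k - k_0$. Theorems~\ref{thm:Upper} and \ref{thm:Lower}
give
\begin{equation} \label{eq:Sandwich}
  \chi\Big( \frac{R^2}{(1 + 2 \eta) k} \Big)^k \le W(k, R) \le \chi\Big( \frac{R^2}{m} \Big)^m.
\end{equation}
By Lemma~\ref{lem:Elementary}, the ratio of $- \ln W(k, R)$ to $k \omega(R^2/k)$ lies between $(m/k)^2$ and $1 + 2 \eta$.
Since $k_0 / k \to 0$ and $\eta$ is arbitrary, the first statement follows. The second one follows from
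\eqref{eq:Sandwich} and $\chi(t) \sim t/3$, because $k_0$ is then fixed.

For the third statement fix $c > 0$ and take $k = \lceil c (R^2 \Lambda^2 / 2)^{1/3} \rceil$. Then
$k / (1 + R^{2/3}) \to \infty$ and $R^2 / k \to \infty$, so
$- \ln W(k, R) \sim \sqrt{2} \, k^{3/2} / R \sim c^{3/2} \Lambda$. It remains to take $c$ slightly smaller and slightly
larger than $1$.
\end{proof}

\section{Other methods and other step size rules}

\subsection{Optimality among least-norm methods}
\label{subsect:AllMethods}

An exact hypodifferential determines the function, so no information-based lower bound can hold for methods that inspect
all of it. Algorithm~\ref{alg:MHD}, however, uses only its least-norm element. We now ask whether the same operation can be
used more efficiently.

\begin{definition}
Let $\hd f(\cdot)$ be exact on $X$. A \textit{least-norm method} with $k \ge 1$ calls is a deterministic procedure that,
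given $x_0$ and $R$, successively chooses points $y_0, \ldots, y_{k - 1} \in X$, receives at each $y_j$ the value $f(y_j)$
and the least-norm element of $\hd f(y_j)$, and returns a point $y_k \in X$. Each point may depend arbitrarily on the
previous answers.
\end{definition}

\begin{theorem} \label{thm:AllMethods}
Let $\dim X \ge 3k + 2$ and $0 < \rho < R / \sqrt{k}$. For every least-norm method with $k$ calls there is a Lipschitz
continuous convex function with bounded sublevel sets and a hypodifferential map exact on $X$, such that (A) holds and
\[
  f(y_k) - f_* \ge \kappa(\rho)^k (f(x_0) - f_*).
\]
If $X$ is finite dimensional, this function is polyhedral.
\end{theorem}

\begin{proof}
One can assume that $x_0 = 0$. Put $\kappa = \kappa(\rho)$, $t = \sqrt{\kappa}$ and $\mu = t \rho / (1 + t \rho)$. By
Lemma~\ref{lem:Elementary},
\begin{equation} \label{eq:Mu}
  \mu \Big( 1 - \frac{t}{\rho} \Big) = \kappa, \qquad \frac{\mu}{\rho (1 - \mu)} = t.
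\end{equation}
Choose $\zeta > 0$ with $k \rho^2 + (k + 1) \zeta^2 \le R^2$.

\textbf{Part 1.} When the method asks about $y_j$, $j < k$, choose orthonormal vectors $e_j$, $e'_j$ that are orthogonal to
$y_0, \ldots, y_j$ and to all vectors chosen earlier. Define
\[
  u_j(x) = \mu \kappa^j \Big( 1 - \frac{\langle e_j, x \rangle}{\rho} \Big), \qquad
  g_j(x) = \kappa^j \Big( 1 - \frac{\langle e'_j, x \rangle}{\zeta} \Big),
\]
and answer according to the function $f_j = \max\{ 0, u_0, g_0, \ldots, u_j, g_j \}$. Its minimal value is $0$, and
$f_j(y_j) \ge g_j(y_j) = \kappa^j$. By Lemma~\ref{lem:Step}, the least-norm element is $(- \lambda_j, - \lambda_j h_j)$,
where $\lambda_j > 0$ and $h_j$ satisfy \eqref{eq:Step} for $f_j$ at $y_j$.

When $y_k$ is returned, choose $e'_k$ and define $g_k$ in the same way. Put
\[
  x_* = \rho \sum_{j < k} e_j + \zeta \sum_{j \le k} e'_j, \qquad f = \max\{ f_{k - 1}, \: g_k, \: \nu - M \},
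\]
where $M$ exceeds the norms of $x_*$ and of all points $y_j$ and $y_j + h_j$. Then $\| x_* \| \le R$, $f_* = f(x_*) = 0$,
$f(0) = 1$ and $f(y_k) \ge \kappa^k$. It remains to show that all answers were correct for $f$.

\textbf{Part 2.} Fix $j < k$. By \eqref{eq:Global}, $(- \lambda_j, - \lambda_j h_j)$ is a convex combination of the pairs
$(\ell(y_j) - f_j(y_j), \nabla \ell)$, where $\ell$ runs over the affine pieces of $f_j$. Let $\theta$ be the weight of
$u_j$. All these pairs have nonpositive first components, and only $\nabla u_j$ has a component along $e_j$. Therefore
\[
  \lambda_j \ge \theta \big( f_j(y_j) - u_j(y_j) \big) \ge \theta (1 - \mu) \kappa^j, \qquad
  \lambda_j \langle e_j, h_j \rangle = \frac{\theta \mu \kappa^j}{\rho}.
\]
By \eqref{eq:Mu} this gives $\langle e_j, h_j \rangle \le t$, and hence
$f_j(y_j + h_j) \ge u_j(y_j + h_j) \ge \kappa^{j + 1}$.

All vectors chosen later are orthogonal to $y_j$ and $h_j$. So the pieces $u_i$, $g_i$ with $i > j$ do not exceed
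$\kappa^{j + 1}$ at $y_j$ and at $y_j + h_j$. Thus, $f = f_j$ at both points, and $f \ge f_j$ everywhere. It follows that
$(\lambda_j, h_j)$ satisfies \eqref{eq:Step} for $f$ at $y_j$, and by Lemma~\ref{lem:Step} the answer was correct.
\end{proof}

Let $N_*(\Lambda, R)$ be the least number of calls with which some least-norm method on $\ell_2$ guarantees the relative
error $e^{-\Lambda}$ for all problems that satisfy (A) and have a hypodifferential map exact on the whole space. No common
bound on the Lipschitz constants of the functions is imposed.

\begin{corollary} \label{crl:Optimal}
For all $R > 0$ and $\Lambda \ge \ln 2$ one has
\[
  N_*(\Lambda, R) \le N(\Lambda, R) \le \big\lceil 2^{1/3} N_*(\Lambda, R) \big\rceil + k_0.
\]
Moreover, both $N_*$ and $N$ are bounded above and below by positive absolute multiples of
\begin{equation} \label{eq:Order}
  1 + (R \Lambda)^{2/3} + \frac{\Lambda}{\ln(2 + \Lambda / R^2)}.
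\end{equation}
\end{corollary}

\begin{proof}
Let $k$ be the least positive integer with $\kappa(R/\sqrt{k})^k \le e^{-\Lambda}$, that is, with
$2k \arsinh(\sqrt{k}/R) \ge \Lambda$. Theorem~\ref{thm:AllMethods} gives $k \le N_*$. Algorithm~\ref{alg:MHD} is itself a
least-norm method, so $N_* \le N$.

Put $m = \lceil 2^{1/3} k \rceil \le 2k$. By Lemma~\ref{lem:Elementary} and the concavity of $\arsinh$ on $[0, \infty)$,
\[
  m \, \omega\Big( \frac{R^2}{m} \Big) \ge 2m \arsinh\Big( \sqrt{\frac{m}{2k}} \, \frac{\sqrt{k}}{R} \Big)
  \ge 2m \sqrt{\frac{m}{2k}} \arsinh \frac{\sqrt{k}}{R} \ge 2k \arsinh \frac{\sqrt{k}}{R} \ge \Lambda.
\]
Hence $N \le m + k_0$ by Theorem~\ref{thm:Upper}, which proves the first claim.

Finally, $k = \lceil R^2 z \rceil$, where $z$ solves $2z \arsinh \sqrt{z} = y$ with $y = \Lambda / R^2$. Up to absolute
factors, $z$ equals $y^{2/3}$ for $y \le 1$ and $y / \ln(2 + y)$ for $y \ge 1$. In both ranges it is therefore comparable
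with the sum of these two expressions, and so $k$ is comparable with \eqref{eq:Order}. Since $\Lambda \ge \ln 2$, the
number $k_0$ is at most an absolute multiple of \eqref{eq:Order}.
\end{proof}

\subsection{Exact line search}
\label{subsect:LineSearch}

Let us now replace Step~2 of Algorithm~\ref{alg:MHD} with exact line search, so that $x_{k + 1}$ minimizes $f$ on the ray
$\{ x_k - \alpha v_k \mid \alpha \ge 0 \}$. From a given point this rule decreases $f$ at least as much as the step size
$1/|a_k|$. However, it need not decrease the distance to a minimizer, and this can make it much slower in the long run.

\begin{theorem} \label{thm:LineSearch}
Let $R > 0$. The method with exact line search has the following properties:
\begin{enumerate}
\item{If (A) holds and $S(x_0)$ lies in the ball of radius $R$ around $x_*$, then $\Delta_k \le \kappa(R)^k \Delta_0$ for
all $k$.}

\item{For every $q \in (0, \kappa(R/\sqrt{2}))$ there exist a Lipschitz continuous convex function on $\ell_2$ and a point
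$x_0$ satisfying these assumptions, such that every line search has a unique solution and $\Delta_k = q^k \Delta_0$ for
all $k$.}
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Part 1.} Let $\Delta_k > 0$, let $(\lambda, h)$ satisfy \eqref{eq:Step} at $x_k$, and put $t = \| h \|$ and
$s = (f(x_k + h) - f_*) / \lambda$. The subgradient inequality gives
$0 \le s \le \langle h, x_* - x_k - h \rangle \le t (R - t)$. Hence by Lemma~\ref{lem:Elementary}
\[
  \frac{\Delta_{k + 1}}{\Delta_k} \le \frac{s}{1 + t^2 + s} \le \frac{t (R - t)}{1 + t R} \le \kappa(R).
\]

\textbf{Part 2.} Choose $r \in (0, R)$ such that $q < \kappa := \kappa(\rho)$, where $\rho = r / \sqrt{2}$. Put
$t = \sqrt{\kappa}$, $\mu = t \rho / (1 + t \rho)$ and $\tau = t / (2 \rho) \in (0, 1/2)$. As in \eqref{eq:Mu},
$\mu (1 - 2 \tau) = \kappa$. Write points of $\ell_2$ as $x = r \sum_{j \ge 0} \xi_j e_j$ in an orthonormal basis, set
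$\xi_{-1} = 0$, and define
\begin{gather*}
  u_j(x) = \mu q^j (\xi_j - \xi_{j + 1}), \qquad
  g_j(x) = q^j \Big( \xi_j + \frac{\kappa}{q} \max\{ \xi_{j - 1}, 0 \} - \frac{\xi_{j + 1}}{\tau} \Big),
  \\
  f(x) = \max\Big\{ 0, \: \frac{\| x \| - r}{R - r}, \: \sup_{j \ge 0} u_j(x), \: \sup_{j \ge 0} g_j(x) \Big\}.
\end{gather*}
This is a supremum of affine functions with uniformly bounded coefficients, and $f_* = f(0) = 0$. We claim that the method
started at $r e_0$ generates the points $x_k = r e_k$.

The only positive terms at $x_k$ are $g_k = q^k$, $g_{k + 1} = \kappa q^k$ and $u_k = \mu q^k$. Hence $f(x_k) = q^k$. In
particular, $f(x_0) = 1$, and $S(x_0)$ lies in the ball of radius $R$ around the origin.

Let $h = \tau r (e_{k + 1} - e_k)$, so that $\| h \| = t$. The only positive terms at $x_k + h$ are
\[
  u_k = \kappa q^k, \quad u_{k + 1} = \mu \tau q^{k + 1}, \quad
  g_{k + 1} = (\tau q + (1 - \tau) \kappa) q^k, \quad g_{k + 2} = \tau \kappa q^{k + 1}.
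\]
Since $q < \kappa$, the first of them is the largest. Therefore $\nabla u_k \in \partial f(x_k + h)$. As $\tau r^2 = t \rho$,
one has $\nabla u_k = - \lambda h$ with $\lambda = q^k / (1 + t \rho)$. Moreover, $\kappa = t (\rho - t) / (1 + t \rho)$, so
\[
  f(x_k) - f(x_k + h) = (1 - \kappa) q^k = \lambda (1 + t^2).
\]
By Lemma~\ref{lem:Step}, $v_k = - \lambda h$. Thus, the line search is carried out over the points
$z(\theta) = (1 - \theta) x_k + \theta x_{k + 1}$, $\theta \ge 0$. For $\theta \ne 1$ one has
\[
  f(z(\theta)) \ge g_{k + 1}(z(\theta)) = q^{k + 1} \Big( \theta + \frac{\kappa}{q} \max\{ 1 - \theta, 0 \} \Big)
  > q^{k + 1} = f(x_{k + 1}).
\]
Hence $x_{k + 1}$ is its unique solution, which proves the claim.
\end{proof}

\begin{remark}
Since $\ln(1/\kappa(R/\sqrt{2})) = 2 \arsinh(\sqrt{2}/R) \le 2 \sqrt{2} / R$, exact line search needs at least
$R \Lambda / (2 \sqrt{2})$ iterations in the worst case to reduce the error by the factor $e^{\Lambda}$. The first $k$
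iterations in the example do not change if $f$ is restricted to the span of $e_0, \ldots, e_k$. So the same slowdown occurs
in finite dimensional spaces, as long as the dimension exceeds the number of iterations.
\end{remark}

\section{Conclusions}

For convex functions with exact hypodifferentials, the step size $1/|a_k|$ makes hypodifferential descent considerably
faster than the linear estimate \eqref{eq:Known} suggests. Its dimension-free worst-case rate is governed by the explicit
function $\chi$, and its iteration count \eqref{eq:Order} is optimal up to an absolute factor among deterministic
least-norm methods. For fixed $R$ the worst relative error is $k^{-(1 + o(1)) k}$ in Hilbert space and
$k^{-(2 + o(1)) k}$ in any fixed finite dimension, whereas exact line search can be merely linearly convergent on
$\ell_2$.

Two constants remain undetermined. We do not know whether the factor $2^{1/3}$ in Corollary~\ref{crl:Optimal} can be
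replaced with $1$, or where the worst linear rate of exact line search lies between $\kappa(R/\sqrt{2})$ and $\kappa(R)$.

\end{document}
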